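# Deep Equals Shallow at Finite Width, Except Behind a Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

At infinite width, deep and shallow ReLU networks with random hidden weights define the same Sobolev space on the sphere, up to parity. We ask whether this equivalence holds for networks of finite width, and show that the answer depends on the order of the widths. Let the inputs lie on a $D$-dimensional sphere and let the last hidden layer have $m$ neurons. Without a bottleneck, the deep network matches the shallow one for every even target, up to logarithms, and attains the optimal rate $m^{-1/2-3/(2D)}$ on the Sobolev space. This holds even if all earlier layers keep a constant width as $m$ grows. If instead the narrowest layer, of width $w$, follows layers somewhat wider than $m$, the rate is exactly $w^{-1/2}m^{-3/(2D)}$, up to logarithms. Widening the first layer can therefore introduce a curse of dimensionality, already for linear targets. The lower bound extends to any model trained on top of the bottleneck, in terms of either its capacity or its sample size.

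## 1 Introduction

Networks with random hidden weights and a trained output layer are among the few deep models that can be fitted by convex optimization. This makes them a natural place to ask what depth contributes to tractable learning. At infinite width the answer is known. Bietti and Bach (2021) showed that the kernels of deep ReLU networks have the eigenvalue decay of their two-layer versions, and hence essentially the same reproducing kernel Hilbert space (RKHS).

This leaves open how well a given network approximates. With one hidden layer, the neurons are independent and the eigenvalue decay yields a rate in the width. With several, the last layer samples a random kernel created by the earlier layers. The fluctuations of this kernel can be far larger than the eigenvalues that determine the rate. Bietti and Bach observed in an experiment that a second random layer degraded performance, and suggested that depth might be harmful at finite width.

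We show that depth can be polynomially harmful, and identify bottlenecks as a cause. Take a non-constant target in the shallow RKHS on a $D$-dimensional sphere. Let $\log^2m\le w\le m$ and $M=m\log^5m$. Up to logarithms, the approximation errors are:

| Hidden widths | Error |
|---|---|
| $(m)$ | at most $m^{-1/2-3/(2D)}$ (known) |
| $(w,m)$, $(M,m)$, $(m,m,m)$ or $(w,w,m)$ | at most $m^{-1/2-3/(2D)}$ |
| $(M,w,m)$ | exactly $w^{-1/2}m^{-3/(2D)}$ |

Narrow layers are thus harmless in themselves. When the widths do not decrease, the input is locally a linear function of the hidden representation, and we prove that this alone makes the whole Sobolev space available to the next layer. The damage comes from a narrow layer placed after a wide one. The wide layer adds many small kinks, the narrow layer mixes them with the signal, and later layers must undo the mixing one location at a time.

**Related work.** The equivalence at infinite width is due to Bietti and Bach (2021) and, for tangent kernels, also to Chen and Xu (2021). Holzmüller and Schölpple (2026) extend it to other activations. For one hidden layer, finite-width rates follow from Bach (2017a,b); see also Rudi and Rosasco (2017) and Liu et al. (2025). Mao and Xu (2025) prove saturation for quasi-uniform neurons.

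For deep networks, Daniely et al. (2016) approximate RKHS functions when all widths grow polynomially with the inverse accuracy. Nguyen et al. (2021) and Karhadkar et al. (2024) bound the smallest eigenvalue of tangent kernel matrices using one wide layer. Schröder et al. (2023) and Bosch et al. (2023) compute learning curves of deep random features when widths and sample size are proportional to the dimension. Bottlenecks are known to affect deep linear random features (Zavatone-Veth et al., 2022) and to turn wide networks into deep Gaussian processes (Agrawal et al., 2020). To our knowledge, neither optimal rates with narrow inner layers nor a change of approximation exponent caused by a bottleneck has been shown before.

## 2 Review of Approximation with Random Features

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$, $d\ge2$, with uniform probability measure $\tau$. We set
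$$D=d-1,\qquad r=(D+3)/2.$$
We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the $L^2(\tau)$ norm of a function or the operator norm of a matrix. Unless stated otherwise, positive constants $c,C$ depend only on $d$ and the depth. They never depend on the widths.

### 2.1 Deep random features

Let $\sigma(t)=\max(t,0)$. A network with $L$ hidden layers of widths $m_1,\dots,m_L$ is given by
$$\Phi_0(x)=x,\qquad \Phi_\ell(x)=\sqrt{2/m_\ell}\;\sigma(W_\ell\Phi_{\ell-1}(x)),$$
where all weights are independent standard Gaussians. Training the output layer selects a function in
$$V=\{v^\top\Phi_L:\ v\in\mathbb R^{m_L}\}.$$

Let $\Sigma_\ell$ be the integral operator with kernel $\Phi_\ell(x)^\top\Phi_\ell(y)$. Given $\Phi=\Phi_{\ell-1}$, it is the empirical (uncentered) covariance of $m_\ell$ independent copies of the *neuron* $\phi=\sqrt2\,\sigma(u^\top\Phi)$, with $u\sim\mathcal N(0,I)$. The covariance $K_\Phi$ of this neuron has the arc-cosine kernel (Cho and Saul, 2009)
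$$|\Phi(x)||\Phi(y)|\,\kappa_1\!\left(\frac{\Phi(x)^\top\Phi(y)}{|\Phi(x)||\Phi(y)|}\right),\qquad \kappa_1(t)=\frac{t(\pi-\arccos t)+\sqrt{1-t^2}}{\pi}.$$
The Taylor coefficients of $\kappa_1$ satisfy $b_n\ge0$, $b_1=1/2$ and $b_{2n}\asymp(1+n)^{-5/2}$. In particular,
$$K_{\Phi_{\ell-1}}\succeq\tfrac12\Sigma_{\ell-1}.\tag{1}$$

### 2.2 Sobolev spaces and regularized approximation

Let $T$ multiply spherical harmonics of degree $k$ by $(1+k)^{-2r}$, and let $\Pi_{>k}$ project onto degrees above $k$. The Sobolev space $H^s$ has norm $\|T^{-s/(2r)}f\|$, so $H^r$ is the RKHS of $T$. Note that $H^r\subset C^1$.

The shallow kernel $\kappa_1(x^\top y)$ has eigenvalues $\asymp(1+k)^{-2r}$ for even $k$ and for $k=1$, and zero otherwise (Bach, 2017a). Its RKHS $\mathcal H_1$ consists of the functions in $H^r$ whose odd part is linear. For $L\ge2$, the infinite-width kernel has this decay in both parities (Bietti and Bach, 2021).

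For a positive operator $\Sigma$, put
$$A(f,\lambda;\Sigma)=\lambda\langle f,(\Sigma+\lambda I)^{-1}f\rangle.$$
Then $A(f,\lambda;\Sigma_L)=\min_v\|f-v^\top\Phi_L\|^2+\lambda|v|^2$ is the ridge approximation error of the network. It bounds $\operatorname{dist}(f,V)^2$ from above. The infinite-width benchmark is $A(f,\lambda;T)$, which is at most $\lambda^{s/r}\|f\|_{H^s}^2$ for $0\le s\le r$.

## 3 Main Results and Applications to Deep Networks

We first treat networks without a bottleneck, then networks with one, and finally compare architectures.

### 3.1 Networks without a bottleneck

**Theorem 1 (Equivalence at finite width).** *Let $2\le p\le L$ and $m\ge3$, and suppose that*
$$m_1\le\dots\le m_{p-1},\qquad m_p,\dots,m_L\ge m.$$
*Set $\lambda_m=(m^{-1}\log^{L+1}m)^{2r/D}$. With probability at least $1-Ce^{-cm_1}-C/m$,*
$$\Sigma_L+\lambda_mI\succeq cT.\tag{2}$$
*On this event, for all $f$, all $\lambda\ge\lambda_m$ and all $0\le s\le r$,*
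$$A(f,\lambda;\Sigma_L)\le C\,A(f,\lambda;T),\qquad \operatorname{dist}(f,V)\le C\left(\frac{\log^{L+1}m}{m}\right)^{s/D}\|f\|_{H^s}.$$

With $m=m_L$, the hypothesis covers every sequence of widths that is first nondecreasing and then nonincreasing. In particular it covers equal widths, and all networks with two hidden layers. The widths $m_1,\dots,m_{p-1}$ need not grow with $m$. The rate is optimal up to the logarithm, since every $m$-dimensional space has worst-case error at least $cm^{-s/D}$ on the unit ball of $H^s$.

The proof is in Appendix B. Its main step is deterministic: if $\Phi$ is bi-Lipschitz and has linear left inverses locally, then $K_\Phi\succeq cT$. The map $\Phi$ need not be smooth, and $c$ does not depend on its width.

Two lower bounds turn Theorem 1 into a comparison for individual targets.

**Proposition 2.** *(a) For all widths, all $f\in L^2$ and $0<\lambda\le1$,*
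$$\mathbb E\,A(f,\lambda;\Sigma_L)\ge c\log^{-L}(3/\lambda)\,A(f,\lambda;T).$$
*(b) Let $V_{\rm sh}$ be the space $V$ for one hidden layer of width $m$. For every even $f\in L^2$,*
$$\mathbb E\operatorname{dist}(f,V_{\rm sh})^2\ge c\,A(f,m^{-2r/D};T).$$

By (a), no choice of widths improves the expected ridge error of any target beyond logarithms. Part (b) and Theorem 1 give the following.

**Corollary 3.** *On the event of Theorem 1, every even $f\in L^2$ satisfies*
$$\operatorname{dist}(f,V)^2\le C(\log m)^C\;\mathbb E\operatorname{dist}(f,V_{\rm sh})^2.$$

### 3.2 Networks with a bottleneck

**Theorem 4 (Bottleneck rate).** *Let $L\ge2$, $\delta\in(0,1)$, and let $f\in\mathcal H_1$ be non-constant. Write $m=m_L$, $w=\min_\ell m_\ell$ and $M=\max_\ell m_\ell$. Allow constants to depend on $f$ and $\delta$, and assume $w\ge C\log(2M)$. Each of the following holds with probability at least $1-\delta$.*

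*(a) Whatever the order of the widths,*
$$\operatorname{dist}(f,V)\le C(\log M)^C\,w^{-1/2}m^{-3/(2D)}.$$
*(b) If $m_1,\dots,m_p\ge Cm\log^{L+1}m$ and $m_{p+1}=w$ for some $1\le p<L$, then*
$$\operatorname{dist}(f,V)\ge c\,w^{-1/2}m^{-3/(2D)}.$$

The shallow rate is the product of a dimension-free factor $m^{-1/2}$ and a smoothness factor $m^{-3/(2D)}$. Behind a bottleneck, widening the last layer improves only the second factor.

Part (b) is a special case of a bound that makes no assumption on what follows the bottleneck.

**Theorem 5 (No model repairs a bottleneck cheaply).** *Let $f\in C^1(\mathbb S)$ be non-constant and $\delta\in(0,1)$, and allow constants to depend on both. Suppose $1\le p<L$ and $m_1,\dots,m_p\ge Cn\log^{L+1}(2n)$. Let $w=m_{p+1}$ be arbitrary and $Z=W_{p+1}\Phi_p$.*

*(a) Let $\mathcal F$ be a countable class of Borel functions on $\mathbb R^w$, of pseudo-dimension at most $n$, which may depend on all weights except $W_{p+1}$. With probability at least $1-\delta$,*
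$$\inf_{F\in\mathcal F}\|f-F\circ Z\|\ge c\,w^{-1/2}n^{-3/(2D)}.$$
*(b) Let $(x_i,y_i)_{i\le n}$ be a sample independent of the weights. Let $\hat F$ be computed from the sample, the vectors $Z(x_i)$, and any weights except $W_{p+1}$. Then*
$$\mathbb E\|f-\hat F\circ Z\|^2\ge c\,w^{-1}n^{-3/D}.$$

In (a), the minimizer may depend on every weight. Countability only ensures measurability; for parametric models, take rational parameters.

The proof, in Appendix C, uses Theorem 1 on the layers before the bottleneck. Because those layers are expressive, $n$ observations of the Gaussian field $Z$ leave an uncertainty of order $n^{-3/(2D)}$ in each coordinate at a new point. With $w$ coordinates, displacements of the input much smaller than $w^{-1/2}n^{-3/(2D)}$ cannot be detected.

### 3.3 Consequences for architectures

**Wider can be worse.** Take $w=\log^2m$ and a nonzero linear target. Widths $(w,w,m)$ give error at most $m^{-1/2-3/(2D)+o(1)}$. Widening only the first layer, to $m\log^5m$, raises the error to $m^{-3/(2D)+o(1)}$. By Corollary 3, no polynomial loss occurs for even targets with two hidden layers, which is the setting of the experiment of Bietti and Bach.

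**Regression with narrow inner layers.** Consider $n$ samples with uniform inputs, noise of bounded variance, and a bounded regression function in $H^s$, $0<s\le r$. Truncated least squares on $V$ has risk $O(m_L\log n/n+\operatorname{dist}(f,V)^2)$ (Györfi et al., 2002, Theorem 11.3). Inner widths $C\log n$ and $m_L=n^{D/(2s+D)}$ therefore give the minimax rate $n^{-2s/(2s+D)}$ up to logarithms, with high probability over the weights. Only $O(m_L\log n)$ weights are used.

**Trained heads.** Chen et al. (2020) go beyond kernels by training a network on top of frozen random features. A ReLU head of fixed depth with $P$ parameters has pseudo-dimension $O(P\log P)$ (Bartlett et al., 2019). If sufficiently wide frozen features are first projected randomly to dimension $w$, Theorem 5(a) bounds the error of the best such head below by $cw^{-1/2}(P\log P)^{-3/(2D)}$. For polylogarithmic $w$ and $d\ge6$, Theorem 5(b) shows that any head, even with noiseless labels, learns polynomially more slowly than the rate $n^{-2r/(2r+D)}$ available without the bottleneck.

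## 4 Discussion

For random ReLU features, the equivalence of deep and shallow networks needs much less than infinite width: one wide layer, preceded by narrow ones, is enough. It can nevertheless fail polynomially when all widths tend to infinity. The limiting kernel does not record the order of the widths, so it cannot determine finite-width rates.

Several cases remain open. Our constants depend on dimension and depth. The bottleneck lower bound requires the earlier layers to exceed the last one by a logarithmic factor, and we do not determine the rate for milder bottlenecks. Proposition 2(a) concerns regularized error, and we do not prove its unregularized analogue for every target. Finally, our upper bounds on $\operatorname{dist}(f,V)$ carry over to tangent features, whose span contains $V$, but our lower bounds do not.

## A Smoothness and Sampling of Neurons

We identify functions on $\mathbb S$ with their positively homogeneous extensions of degree one. For $0<h\le1$, define the Hilbertian seminorm
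$$\Omega_h(F)^2=\mathbb E_v\int_{|x|\le5}|F(x+v)+F(x-v)-2F(x)|^2dx,$$
where $v$ is uniform in the ball of radius $h$. The first lemma relates it to spherical harmonics. The change of variables $\Theta$ is needed only for Theorem 4(a); elsewhere it is the identity.

**Lemma 6.** *Let $F:\mathbb R^d\to\mathbb R$ and $\Theta:\mathbb R^d\to\mathbb R^d$ be homogeneous and Lipschitz, with $\operatorname{Lip}(\Theta-\mathrm{id})\le1/2$. Then $\|F\circ\Theta^{-1}\|\asymp\|F\|$, and for $k\ge1$,*
$$\|\Pi_{>k}(F\circ\Theta^{-1})\|\le C\big(\Omega_{1/k}(F)+\operatorname{Lip}(F)\,\Omega_{1/k}(\Theta)+k^{-2}\|F\|\big).$$

*Proof.* For homogeneous functions, $L^2$ norms on the sphere and on a fixed ball are proportional. The first claim follows because $\Theta$ is a bi-Lipschitz bijection.

Let $h=1/k$. Let $F_h,\Theta_h$ be convolutions with an even smooth mollifier supported in the ball of radius $h$. Its second derivatives are even and have mean zero. So, in $L^2(|x|\le5)$, both $F-F_h$ and $h^2\nabla^2F_h$ have norm at most $C\Omega_h(F)$, and likewise for $\Theta$.

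We have $\operatorname{Lip}(\Theta_h-\mathrm{id})\le1/2$ and $|\Theta_h-\Theta|\le1/2$. Hence both inverses map $\{|y|\le2\}$ into $\{|x|\le5\}$. For $G=F_h\circ\Theta_h^{-1}$,
$$|F\circ\Theta^{-1}-G|\le\big(|F-F_h|+2\operatorname{Lip}(F)|\Theta-\Theta_h|\big)\circ\Theta^{-1},$$
$$|\nabla^2G|\le C\big(|\nabla^2F_h|+\operatorname{Lip}(F)|\nabla^2\Theta_h|\big)\circ\Theta_h^{-1}.$$
On the ball of radius 2, the quantity $\|F\circ\Theta^{-1}-G\|_{L^2}+h^2\|G\|_{H^2}$ is therefore bounded by the right side of the claim. By Fubini's theorem, the same holds on some sphere of radius in $[1,2]$. Rescale that sphere and use $\|\Pi_{>k}g\|\le k^{-2}\|g\|_{H^2}$. ∎

Next, a neuron has $3/2$ derivatives in $L^2$, up to logarithms, at any depth. The crossing argument is a discrete form of those used for superposition operators on functions of bounded $p$-variation (Bourdaud et al., 2006).

**Lemma 7.** *Let $\phi$ be a neuron of layer $\ell\le L$, for arbitrary widths. For $q\ge2$, with expectations over all weights,*
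$$(\mathbb E\|\phi\|^q)^{1/q}\le Cq^{L/2},\qquad(\mathbb E\,\Omega_h(\phi)^q)^{1/q}\le C\big(q+\log(1/h)\big)^{L/2}h^{3/2}.$$

*Proof.* For vectors $a_0,\dots,a_n$, set $\delta_i=a_i-a_{i-1}$ and $\delta_0=\delta_{n+1}=0$. Define
$$\mathcal V(a)^2=\max_{0\le i_1<i_2<\dots\le n+1}\ \sum_t|\delta_{i_{t+1}}-\delta_{i_t}|^2.$$
We claim that $\mathcal V(\sigma(a))^2\le27\,\mathcal V(a)^2$ for scalar sequences.

Call $i$ a crossing if exactly one of $a_{i-1},a_i$ is positive. Increments at consecutive crossings have opposite signs. Comparing each with the next, and the last with $\delta_{n+1}$, gives $\sum_{\text{crossings}}\delta_i^2\le\mathcal V(a)^2$.

Let $\delta_i'$ be the increments of $\sigma(a)$. If $[i,j]$ contains no crossing, then $|\delta'_j-\delta'_i|\le|\delta_j-\delta_i|$. If it contains a crossing $e$, then
$$|\delta'_j-\delta'_i|\le|\delta_i|+|\delta_j|\le|\delta_i-\delta_e|+|\delta_e-\delta_j|+2|\delta_e|.$$
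A crossing lies in at most two intervals of a partition. Squaring and summing proves the claim.

Now evaluate the network at the points $x+iv$, $0\le i\le n$, with $n\ge2$. For a vector sequence $a$, the quantity $\mathcal V(u^\top a)$ is at most $\mathcal V(a)$ times the largest modulus of $(n+2)^2$ standard Gaussians. That maximum has $L^q$ norm at most $C\sqrt{q+\log n}$. Also, $\mathcal V(\Phi_\ell)^2$ is at most the average of $\mathcal V(\phi)^2$ over the neurons of layer $\ell$, and $\mathcal V(\Phi_0)^2=2|v|^2$. Induction and Minkowski's inequality give
$$(\mathbb E\,\mathcal V(\phi)^q)^{1/q}\le C(q+\log n)^{\ell/2}|v|.$$

The sum of squared second differences along these points is at most $\mathcal V(\phi)^2$. The ball $\{|x|\le5\}$ is covered by the translates $S+iv$, $0<i<n$, of a slab $S$ of volume at most $C|v|$, where $n\le C/|v|$. Integrate over $x\in S$ and average over $v$, using Minkowski's inequality. This proves the second bound. The same induction on $|\Phi_\ell(x)|$ proves the first. ∎

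Let $k$ be a power of two and $\lambda=k^{-2r}$. Call $g$ *$(R,k)$-regular* if $\|g\|^2\le R$ and $\|\Pi_{>j}g\|^2\le Rj^{-3}$ for $j=1,2,4,\dots,k$. Since $2r-3=D$, summing over dyadic blocks gives
$$\langle g,(T+\lambda I)^{-1}g\rangle\le CRk^D.\tag{3}$$
This is a leverage bound in the sense of Bach (2017b), and we use it in the same way.

**Lemma 8.** *Let $R\ge1$, and let $\phi$ be a random function with covariance $S$. Suppose that*
$$S+\lambda I\succeq c_0T,\qquad\mathbb E\big[\|\phi\|^2\,\mathbf 1\{\phi\text{ is not }(R,k)\text{-regular}\}\big]\le\lambda.$$
*Then the empirical covariance $\hat S$ of $n$ independent copies satisfies $\hat S+\lambda I\succeq\frac14(S+\lambda I)$, except with probability $CRk^D\exp(-cn/(Rk^D))$. Constants may depend on $c_0$.*

*Proof.* Replace $\phi$ by zero when it is not regular, and call the new covariances $S'$ and $\hat S'$. Then $\hat S\succeq\hat S'$ and $S'\succeq S-\lambda I$, so
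$$S'+\lambda I\succeq\tfrac12(S+\lambda I)\succeq\tfrac14(c_0T+\lambda I).$$
By (3), the truncated vector $\psi=(S'+\lambda I)^{-1/2}\phi$ satisfies $\|\psi\|^2\le N:=CRk^D$. It also satisfies $\mathbb E\,\psi\otimes\psi\preceq I$. For such vectors, the operator Bernstein inequality (Minsker, 2017) puts the empirical covariance within $1/2$ of its mean, except with probability $CNe^{-cn/N}$. This gives $\hat S'+\lambda I\succeq\frac12(S'+\lambda I)$. ∎

The lemma also holds within any sum of harmonic spaces that contains $\phi$.

## B Proof of Theorem 1

We first prove a deterministic lower bound on $K_\Phi$. We then check its hypotheses for nondecreasing widths, and sample the remaining layers.

### B.1 Local linear inverses give the Sobolev space

**Proposition 9.** *Let $\Phi:\mathbb R^d\to[0,\infty)^n$ be positively homogeneous and let $B\ge2$. Assume:*

1. *$B^{-1}|x-y|\le|\Phi(x)-\Phi(y)|\le B|x-y|$ for all $x,y\in\mathbb R^d$.*
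2. *For each spherical cap of radius $1/B$, there is a matrix $U$ with $\|U\|\le B$ and $U\Phi(x)=x$ on that cap.*

*Then $K_\Phi\succeq cT$, where $c$ depends only on $d$ and $B$.*

For fixed $n$, this is close to the trace theorems of Jonsson and Wallin (1984). To obtain a constant independent of $n$, we use atoms and molecules in the manner of Frazier and Jawerth (1985), each depending on boundedly many coordinates. We approximate each atom by an RKHS function, expand the error into atoms again, and iterate.

*Proof.* In this proof, constants depend on $d$ and $B$.

**Step 1: Reduction to Gaussian kernels.** On $\mathbb S$, let $z=\Phi/|\Phi|$ and $\zeta=zz^\top$. Since $z(x)=\Phi(x/|\Phi(x)|)$, assumption 1 gives $|z(x)-z(y)|\asymp|x-y|$. With $\theta=z(x)^\top z(y)\in[0,1]$,
$$|\zeta(x)-\zeta(y)|^2=2(1-\theta^2)\asymp|x-y|^2.$$
Let $\mathcal G_s$ be the RKHS of $\exp(-s|\zeta(x)-\zeta(y)|^2)$, and let $\mathcal K$ be the RKHS of
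$$\int_1^\infty e^{-2s(1-\theta^2)}s^{-5/2}ds=\sum_{j\ge0}\theta^{2j}\int_1^\infty e^{-2s}\frac{(2s)^j}{j!}s^{-5/2}ds.$$
The coefficients are $O((1+j)^{-5/2})$, so this kernel is dominated by $C\kappa_1(\theta)$. It therefore suffices to prove
$$\big\|f/|\Phi|\big\|_{\mathcal K}\le C\|f\|_{H^r}.\tag{4}$$
Indeed, (4) puts the unit ball of $H^r$ in a bounded ball of the RKHS of $K_\Phi$, which implies $T\preceq CK_\Phi$. We will use the usual bound for mixtures of kernels:
$$\Big\|\int_1^\infty g_s\,ds\Big\|_{\mathcal K}^2\le\int_1^\infty\|g_s\|_{\mathcal G_s}^2s^{5/2}ds.\tag{5}$$

**Step 2: Atoms and molecules.** Fix integers $q>r$ and $J\ge q+D+1$. For each level $j\ge j_0$, where $j_0$ is a large constant, choose a maximal $2^{-j}$-separated subset of $\mathbb S$. An index $Q$ consists of a level, its scale $\rho=\rho_Q=2^{-j}$, and a point $x_Q$ of this subset. We use the following terms.

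- A *$Q$-coordinate* is either $t_Q=|\zeta-\zeta(x_Q)|^2/\rho^2$, or a *linear* coordinate $y=\langle v,\zeta-\zeta(x_Q)\rangle/\rho$ with $|v|\le1$.
- A *$Q$-bump* is a function on $\mathbb S$ supported in $\{|x-x_Q|\le2\rho\}$ whose derivatives of order $i\le q+1$ are bounded by $\rho^{-i}$.
- A *$Q$-atom* is a $Q$-bump times a product of at most $q-1$ $Q$-coordinates.
- A *$Q$-molecule* is a function $E(y_1,\dots,y_N,t_Q)$ of $t_Q$ and $N\le d+q$ linear coordinates, where $E\in C^q$ satisfies $|\partial^\alpha E|\le(1+t)^{-J}$ for $|\alpha|\le q$ on $\mathcal U=\{(y,t):t\ge0,\ y_i^2\le t\text{ for all }i\}$.

The set $\mathcal U$ is convex and contains the range of the coordinates. We also call finite absolutely convex combinations of $Q$-atoms $Q$-atoms, and likewise for molecules.

For coefficients $a=(a_Q)$, set $\|a\|_*^2=\sum_Q\rho_Q^{-3}a_Q^2$. A series of atoms or molecules with these coefficients converges absolutely and uniformly, with supremum at most $C\|a\|_*$. At each level, fix a partition of unity $(\chi_Q)$ consisting of bounded multiples of $Q$-bumps.

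**Step 3: A series of molecules is a series of atoms.** We claim that every series of molecules with coefficients $a$ equals a series of atoms with coefficients $a'$, where
$$\|a'\|_*\le C\|a\|_*.\tag{6}$$

Let $Q'$ have scale $\rho'\le\rho$, and put $\Delta=1+|x_Q-x_{Q'}|/\rho$. If $y$ is a $Q$-coordinate, then $y-y(x_{Q'})$ is a combination of at most two $Q'$-coordinates with coefficients $O(\Delta\rho'/\rho)$. This is immediate for linear coordinates, and for $t_Q$ it follows from
$$t_Q-t_Q(x_{Q'})=(\rho'/\rho)^2t_{Q'}+2\rho^{-2}\langle\zeta(x_{Q'})-\zeta(x_Q),\,\zeta-\zeta(x_{Q'})\rangle.$$

Take a molecule $E(\mathbf y)$ of level $j$, with $\mathbf y=(y_1,\dots,y_N,t_Q)$. Let $P_{Q'}$ be the Taylor polynomial of $E$ of degree $q-1$ at $\mathbf y(x_{Q'})$, composed with $\mathbf y$. The sums $S_i=\sum_{Q'\text{ of level }i}\chi_{Q'}P_{Q'}$ converge to the molecule as $i\to\infty$.

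Since $1+t_Q(x_{Q'})\asymp\Delta^2$, each term of $S_j$ is $O(\Delta^{q-2J})$ times a $Q'$-atom. For $i>j$,
$$S_i-S_{i-1}=\sum_{Q',Q''}\chi_{Q'}\chi_{Q''}(P_{Q'}-P_{Q''}),$$
where each $Q'$ of level $i$ meets boundedly many $Q''$ of level $i-1$. The segment from $\mathbf y(x_{Q'})$ to $\mathbf y(x_{Q''})$ lies in $\mathcal U$, has length $O(\Delta\rho'/\rho)$, and satisfies $1+t\asymp\Delta^2$. By Taylor's theorem, the coefficient of $(\mathbf y-\mathbf y(x_{Q'}))^\alpha$ in $P_{Q'}-P_{Q''}$ is
$$O\big(\Delta^{-2J}(\Delta\rho'/\rho)^{q-|\alpha|}\big).$$
The molecule is thus a series of $Q'$-atoms with coefficients at most $C(\rho'/\rho)^q\Delta^{-D-1}$.

For fixed levels $j\le i$, the sum of $\Delta^{-D-1}$ over $Q$ is $O(1)$, and its sum over $Q'$ is $O(2^{(i-j)D})$. By Schur's test, this block of the coefficient matrix has norm at most
$$C2^{-(i-j)(q-D/2-3/2)}=C2^{-(i-j)(q-r)}$$
for $\|\cdot\|_*$. These bounds are summable in $i-j$, which proves (6).

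**Step 4: Bumps are functions of the coordinates.** This is where assumption 2 enters. Let $U$ be the left inverse on the cap centered at $x_Q$, and put $Y=U\zeta U^\top x_Q$. On that cap,
$$Y=\frac{x\,(x^\top x_Q)}{|\Phi(x)|^2},\qquad x=\frac Y{|Y|},\qquad\frac1{|\Phi(x)|}=\frac{|Y|}{\sqrt{Y^\top x_Q}}.$$
The $d$ components of $y=(Y-Y(x_Q))/(B^2\rho)$ are linear $Q$-coordinates.

Choose a fixed compactly supported smooth function $\chi(y,t)$ equal to one at all values of $(y,t_Q)$ attained on the support of a $Q$-bump. For $j_0$ large, two things hold. First, $\chi(y,t_Q)$ vanishes outside the cap. Second, on the support of $\chi$, the vector $Y(x_Q)+B^2\rho y$ has inner product at least $B^{-2}/2$ with $x_Q$.

Hence, for every $Q$-bump $\beta$, we have on the whole sphere
$$\beta=G(y,t_Q),\qquad G(y,t)=\chi(y,t)\,\beta\!\left(\frac{Y(x_Q)+B^2\rho y}{|Y(x_Q)+B^2\rho y|}\right).$$
The functions $G$ have a common compact support and uniformly bounded $C^{q+1}$ norms. The same is true of the corresponding representation of $\beta/|\Phi|$, which is therefore a bounded multiple of a molecule.

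**Step 5: Approximating an atom.** Fix a nonzero smooth $\mu\ge0$ supported in $[1,2]$, and let $\Psi(t)=\int\mu(s)e^{-st}ds>0$. We claim that each $G$ from Step 4 is a limit of functions $P\Psi$, with $P$ a polynomial in $(y,t)$, for the seminorm
$$\max_{|\alpha|\le q}\ \sup_{\mathcal U}\,(1+t)^{J+q}|\partial^\alpha G|.$$

By the Hahn–Banach theorem, it suffices to consider a functional
$$\mathcal L(G)=\sum_\alpha\int_{\mathcal U}(1+t)^{J+q}\partial^\alpha G\,d\nu_\alpha,$$
with finite measures $\nu_\alpha$, that vanishes on all $P\Psi$. On $\mathcal U$, the derivatives of $\Psi$ are $O(e^{-t})$ and $|(y,t)|\le C(1+t)$. So $\xi\mapsto\mathcal L(\Psi e^{i\xi\cdot(y,t)})$ is holomorphic in a strip around the real space. All its derivatives vanish at zero, so the tempered distribution $\Psi\mathcal L$ is zero. As $\Psi>0$, the functional $\mathcal L$ vanishes on compactly supported $C^q$ functions. This proves the claim.

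By the Arzelà–Ascoli theorem, finitely many polynomials achieve a given accuracy $\varepsilon$ for all our $G$. Multiplying by the coordinates in an atom, we find that every $Q$-atom can be written as
$$k_Q+C\varepsilon\,(\text{a }Q\text{-molecule}),\tag{7}$$
with $C$ independent of $\varepsilon$. Here $k_Q$ is a combination, of total coefficient at most $C_\varepsilon$, of functions
$$y_1\cdots y_e\,t_Q^b\,\Psi(t_Q)=\int_1^2\mu^{(b)}(s)\,y_1\cdots y_e\,\exp(-st_Q)\,ds,$$
where the $y_i$ are linear coordinates and $e,b\le C_\varepsilon$. The equality is integration by parts.

**Step 6: The RKHS norm of the approximants.** Put $\xi=\zeta/\rho$ and $\xi_Q=\xi(x_Q)$. In the RKHS of $\exp(-s|\xi-\xi'|^2)$, the function $\exp(\langle v,\xi-\xi_Q\rangle-s|\xi-\xi_Q|^2)$ is $\exp(|v|^2/(4s))$ times the kernel centered at $\xi_Q+v/(2s)$. For $Q,Q'$ of the same level, the inner product of two such functions is therefore
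$$\exp\big(-s|\xi_Q-\xi_{Q'}|^2-\langle\xi_Q-\xi_{Q'},v-v'\rangle+\langle v,v'\rangle/(2s)\big).$$
Differentiate at $v=v'=0$. For $s\in[1,2]$, the integrands of Step 5 then have inner products at most
$$C_\varepsilon\exp(-|\xi_Q-\xi_{Q'}|^2/2)\le C_\varepsilon\exp(-c|x_Q-x_{Q'}|^2/\rho^2).$$

By Schur's test, $\sum_{Q\text{ of level }j}a_Qk_Q=\int_1^2g_{j,s}\,ds$, where $g_{j,s}$ has squared norm at most $C_\varepsilon\sum_{Q\text{ of level }j}a_Q^2$ in $\mathcal G_{4^js}$. Substitute $s'=4^js$ and apply (5). The intervals $[4^j,2\cdot4^j]$ are disjoint, and level $j$ receives the weight $4^{-2j}\,4^j\,4^{5j/2}=2^{3j}$. Thus
$$\Big\|\sum_Qa_Qk_Q\Big\|_{\mathcal K}\le C_\varepsilon\|a\|_*.\tag{8}$$

**Step 7: Iteration.** Fix $\varepsilon$ small. By (6)–(8), a series of atoms with coefficients $a$ is the sum of a function of $\mathcal K$-norm at most $C\|a\|_*$ and a series of atoms with coefficient norm at most $\|a\|_*/2$. Iterating shows that the original series has $\mathcal K$-norm at most $C\|a\|_*$.

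Finally, write $f=\sum_{j\ge j_0}f_j$, where $f_{j_0}$ contains the degrees up to $2^{j_0}$ and each later $f_j$ contains those in $(2^{j-1},2^j]$. We have $\chi_Qf_j=a_Q\beta_Q$ for $Q$-bumps $\beta_Q$. The rescaled Sobolev embedding on each cap, together with $\|f_j\|_{H^i}\le C2^{ij}\|f_j\|$, lets us take
$$\sum_{Q\text{ of level }j}a_Q^2\le C2^{jD}\|f_j\|^2.$$
So $\|a\|_*\le C\|f\|_{H^r}$. By Step 4, $f/|\Phi|$ is a series of molecules with comparable coefficients. Applying (6) and the iteration gives (4). ∎

### B.2 Nondecreasing widths have local linear inverses

**Lemma 10.** *If $m_1\le\dots\le m_\ell$, then with probability at least $1-Ce^{-cm_1}$, the map $\Phi_\ell$ satisfies the assumptions of Proposition 9 with $B=C$.*

*Proof.* We may assume $m_1\ge C$. We use two facts about an $m\times n$ standard Gaussian matrix $W$, each valid except with probability $2e^{-cm}$.

- If $n\le m$, then $\|W\|\le3\sqrt m$.
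- There is an absolute $c_0\le1/16$ such that, if $n\le c_0m$, then $|W_Sz|\ge c_0\sqrt m\,|z|$ for all $z$ and all sets $S$ of at least $m/8$ rows.

For the second fact, a fixed unit vector and a fixed set of $\lceil m/8\rceil$ rows satisfy $|W_Sz|\le\eta\sqrt m$ with probability at most $(C\eta)^{m/8}$. Take a union bound over at most $2^m$ sets and an $\eta/6$-net of size $(18/\eta)^n$. Then choose $\eta$ small and use the first fact.

By the first fact, $\operatorname{Lip}(\Phi_i)\le5^i$. Cover $\mathbb S$ by $O(\rho^{-D})$ caps of radius $\rho$, so that every cap of radius $\rho/2$ lies in one of them. We argue by induction on the layer $i$, assuming $|\Phi_{i-1}|\ge c_0^{i-1}$ on $\mathbb S$.

Call a neuron *unstable* on a cap if its preactivation vanishes somewhere there. Given the earlier layers, the preactivation has expected oscillation at most $C\rho$ on the cap, by Dudley's bound. Its variance at the center is at least $c_0^{2L}$. So the neuron is unstable with probability at most $C\sqrt\rho$. Put $\gamma=c_0/(4L)$ and fix $\rho$ so that this probability is at most $\gamma/2$. By Hoeffding's inequality, each cap has at most $\gamma m_i$ unstable neurons, except with probability $Ce^{-cm_i}$.

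On a cap, a stable neuron is a linear function of $\Phi_{i-1}$. The dimension of the span of the image of a cap therefore grows by at most $\gamma m_i$ at layer $i$. For a union $\Gamma$ of two caps, monotonicity of the widths gives
$$\dim\operatorname{span}\Phi_{i-1}(\Gamma)\le2(d+L\gamma m_i)\le c_0m_i.$$

For $i\ge2$, the vectors $\Phi_{i-1}(x)$ have nonnegative entries, so a neuron is positive at both centers with probability at least $1/4$. After removing unstable neurons, at least $m_i/8$ are positive on all of $\Gamma$, again except with probability $Ce^{-cm_i}$. Apply the second Gaussian fact on $\operatorname{span}\Phi_{i-1}(\Gamma)$. It gives a linear map of norm at most $1/c_0$ sending $\Phi_i(x)$ to $\Phi_{i-1}(x)$ for all $x\in\Gamma$. For $i=1$, the same argument works on each single cap. Composing these maps proves assumption 2 and closes the induction.

Any two points of $\mathbb R^d$ lie in the cone over some $\Gamma$, so $|\Phi_\ell(x)-\Phi_\ell(y)|\ge c|\Phi_1(x)-\Phi_1(y)|$. Let $S(x)$ be the set of active first-layer neurons at $x$. It has at least $m_1/8$ elements for $x\ne0$, so
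$$\langle\sigma(W_1x)-\sigma(W_1y),W_1(x-y)\rangle=\int_0^1|(W_1)_{S(y+t(x-y))}(x-y)|^2dt\ge c_0^2m_1|x-y|^2.$$
Together with $\|W_1\|\le3\sqrt{m_1}$, this proves assumption 1. ∎

### B.3 End of the proof

We may assume $m\ge C$. Take $R=C\log^Lm$, and let $k$ be the largest power of two with $Rk^D\le cm/\log m$, for a small constant $c$. Then $\lambda=k^{-2r}\asymp\lambda_m$ and $\lambda\ge m^{-4}$.

Apply Lemmas 6 and 7 with $q\asymp\log m$. A neuron of any layer fails to be $(R,k)$-regular with probability at most $m^{-20}$. By Cauchy–Schwarz,
$$\mathbb E\big[\|\phi\|^2\mathbf 1\{\phi\text{ is not regular}\}\big]\le Cm^{-10}.$$
By Markov's inequality, the second hypothesis of Lemma 8 therefore holds at every layer, conditionally on the earlier layers, except with probability $C/m$.

Lemma 10 and Proposition 9 give $K_{\Phi_{p-1}}\succeq cT$. Lemma 8 then gives $\Sigma_p+\lambda I\succeq cT$, except with probability $C/m$. By (1), $K_{\Phi_p}+\lambda I\succeq cT$, so Lemma 8 applies at the next layer as well. Continuing to layer $L$ proves (2), since a constant factor in $\lambda$ can be absorbed into $c$.

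For any $\lambda\ge\lambda_m$, (2) implies $\Sigma_L+\lambda I\succeq c(T+\lambda I)$. Inverting gives the remaining claims. ∎

For the first layer, apply Lemma 8 within the space of functions whose odd part is linear. If $m_1\ge m$, this gives, with probability at least $1-C/m$,
$$\Sigma_1+\lambda_mI\succeq cT\,\Pi_{\rm even},\tag{9}$$
where $\Pi_{\rm even}$ projects onto even functions.

## C Proofs of Theorems 4 and 5

### C.1 Proof of Theorem 5

We need two lemmas. The first says that wide features stay away from every small subspace. It localizes the eigenvalue bound on prediction variance of Micchelli and Wahba (1981).

**Lemma 11.** *Suppose $\Sigma_p+\lambda I\succeq cT\Pi_{\rm even}$. For each $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, if $\lambda\le c_\alpha N^{-2r/D}$, every subspace $E\subset\mathbb R^{m_p}$ of dimension at most $N$ satisfies*
$$\tau\{x:\operatorname{dist}(\Phi_p(x),E)<c_\alpha N^{-3/(2D)}\}\le\alpha.$$

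*Proof.* Suppose this set $\Gamma$ has measure greater than $\alpha$. Let $\Pi$ project onto even degrees up to $k$, where $k$ is minimal with $\operatorname{rank}\Pi\ge4N/\alpha$. Then $k^D\asymp N/\alpha$.

The kernel of $\Pi$ is constant on the diagonal. So $\mathbf 1_\Gamma\Pi\mathbf 1_\Gamma$ has trace at least $\alpha\operatorname{rank}\Pi$, rank at most $\operatorname{rank}\Pi$, and eigenvalues in $[0,1]$. At least $2N$ of its eigenvalues are therefore at least $\alpha/2$. For $c_\alpha$ small, $\mathbf 1_\Gamma\Sigma_p\mathbf 1_\Gamma$ then has $2N$ eigenvalues at least
$$c\alpha(1+k)^{-2r}/2-\lambda\ge c'_\alpha N^{-2r/D},$$
with $c'_\alpha$ independent of $c_\alpha$. The Eckart–Young theorem gives
$$\int_\Gamma\operatorname{dist}(\Phi_p,E)^2d\tau\ge c'_\alpha N^{1-2r/D}=c'_\alpha N^{-3/D}.$$
This contradicts the definition of $\Gamma$ once $c_\alpha^2<c'_\alpha$. ∎

**Lemma 12.** *Let $W$ be a standard Gaussian matrix with $w$ rows, $E$ a subspace, and $a_0,a_1$ two vectors. The total variation distance between the laws of $(W|_E,Wa_0)$ and $(W|_E,Wa_1)$ is at most*
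$$C\sqrt w\,|a_1-a_0|/\operatorname{dist}(a_0,E).$$

*Proof.* Put $s_i=\operatorname{dist}(a_i,E)$, so that $|s_1-s_0|\le|a_1-a_0|$. We may assume $|a_1-a_0|\le s_0/2$. Given $W|_E$, the vector $Wa_i$ has law $\mathcal N(WP_Ea_i,s_i^2I_w)$, where $P_E$ projects onto $E$. The expected squared difference of the means is at most $w|a_1-a_0|^2$. The Kullback–Leibler divergence of the joint laws is thus at most $Cw|a_1-a_0|^2/s_0^2$. Apply Pinsker's inequality. ∎

*Proof of Theorem 5(a).* Since $f$ is non-constant and $C^1$, there are a cap $\Gamma$ and rotations $O_\eta$, by angle $\eta$ in a fixed plane, such that
$$f(O_\eta x)-f(x)\ge c_f\eta\qquad\text{for }x\in\Gamma\text{ and small }\eta>0.$$
Let $\varepsilon=\delta/40$, $N=Kn$ and $\eta=\gamma w^{-1/2}N^{-3/(2D)}$, for a large integer $K\ge1/\varepsilon$ and a small constant $\gamma$.

Independently of the network, draw $x_1,\dots,x_N$ uniformly from $\Gamma$ and fair bits $\xi_1,\dots,\xi_N$. Set $Z_i=Z(O_\eta^{\xi_i}x_i)$. Let $\mathcal O$ consist of all $x_i$, all $Z_i$, and all weights except $W_{p+1}$. We bound the conditional entropy $H(\xi\mid\mathcal O)$, in bits, in two ways.

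**The bits are hidden.** Condition on the points, on all weights except $W_{p+1}$, and on all bits except $\xi_i$. Apply Lemma 12 with $E$ spanned by the other $N-1$ feature vectors, $a_0=\Phi_p(x_i)$ and $a_1=\Phi_p(O_\eta x_i)$. Induction on the layers gives $\mathbb E|a_1-a_0|^2\le2^p\eta^2$.

Take $\alpha=\varepsilon\tau(\Gamma)/3$. If the constant in the width assumption is large enough, the hypotheses of Lemma 11 hold except with probability $\varepsilon/3$. This follows from Theorem 1 applied to the first $p$ layers, or from (9) if $p=1$. Since $x_i$ is independent of $(\Phi_p,E)$, the expected total variation distance is at most
$$2\varepsilon/3+C\gamma/c_\alpha\le\varepsilon$$
for $\gamma$ small.

The binary entropy function is at least $2\min(t,1-t)$. So the conditional entropy of a fair bit is at least one minus the total variation distance between its two observation laws. By the chain rule,
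$$H(\xi\mid\mathcal O)\ge\sum_iH(\xi_i\mid\mathcal O,\xi_{-i})\ge(1-\varepsilon)N.\tag{10}$$

**An accurate model would reveal them.** For $F\in\mathcal F$, define
$$\hat\xi_i^F=\mathbf 1\{F(Z_i)>(f(x_i)+f(O_\eta x_i))/2\}.$$
Given $\mathcal O$, Sauer's lemma allows at most $(eK)^n$ such bit vectors. Let $\mathcal E$ be the event that one of them differs from $\xi$ in at most $N/4$ places. A Hamming ball of this radius has at most $2^{0.82N}$ elements. For $K$ large, on $\mathcal E$ the vector $\xi$ thus lies in a list of size at most $2^{0.9N}$ determined by $\mathcal O$. Therefore
$$H(\xi\mid\mathcal O)\le1+N-0.1N\,\mathbb P(\mathcal E).$$
With (10), this gives $\mathbb P(\mathcal E)\le20\varepsilon$.

Now suppose the weights are such that some $F$ has $\|f-F\circ Z\|^2<c_f^2\eta^2\tau(\Gamma)/32$. The point $O_\eta^{\xi_i}x_i$ has density at most $1/\tau(\Gamma)$, and a wrong bit requires an error of at least $c_f\eta/2$ there. Given the weights, each bit is then wrong with probability at most $1/8$, so $\mathcal E$ has conditional probability at least $1/2$. Such weights therefore have probability at most $40\varepsilon=\delta$. ∎

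*Proof of Theorem 5(b).* Use a single new point $x\in\Gamma$ and a single bit, and let $E$ be spanned by the $n$ training features. As above, with $N=n$ and $\varepsilon=1/2$, the expected total variation distance is at most $1/2$. Every test for the bit then errs with probability at least $1/4$. Applying this to the threshold test built from $\hat F$ gives
$$\mathbb E\|f-\hat F\circ Z\|^2\ge\tau(\Gamma)c_f^2\eta^2/16.\qquad∎$$

### C.2 Proof of Theorem 4

For (b), write $V=\{F\circ Z:F\in\mathcal F\}$. Here $\mathcal F$ is a vector space of dimension at most $m$, determined by the weights after layer $p+1$. Its pseudo-dimension is at most $m$, so Theorem 5(a) applies.

For (a), exact local inverses may not exist. We construct an approximate linear inverse and make it exact by changing variables. Put $\Lambda=\log M$ and $\Phi=\Phi_{L-1}$. Each exceptional event below can be given probability at most $\delta/10$ by adjusting constants.

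**An approximate inverse.** We use transposed weights, following Arora et al. (2015) and Hand and Voroninski (2018). Set
$$U_0=I_d,\qquad U_\ell=\sqrt{2/m_\ell}\,W_\ell U_{\ell-1},\qquad\Theta_\ell=U_\ell^\top\Phi_\ell.$$
For $n$ standard Gaussian vectors $u_j$ in a space of dimension at most $2d$, and fixed $\varepsilon>0$, we have
$$\sup_{z\ne0}\Big\|\frac2n\sum_j\mathbf 1\{u_j^\top z>0\}u_ju_j^\top-I\Big\|\le\varepsilon\tag{11}$$
except with probability $C_\varepsilon e^{-c_\varepsilon n}$. To see this, take a finite $\eta$-net of unit vectors $z_0$ and bracket the indicator between $\mathbf 1\{u^\top z_0>\pm\eta|u|\}$. For small $\eta$, the bracketing matrices have means within $\varepsilon/2$ of $I$, and they concentrate by Bernstein's inequality.

Up to a null set, $\mathbb R^d$ splits into at most $(M+1)^{d(\ell-1)}$ convex cones on which $\Phi_{\ell-1}(x)=Jx$ is linear. For each cone, apply (11) to the rows of $W_\ell$ on the sum of the ranges of $J$ and $U_{\ell-1}$. The union bound succeeds because $w\ge C\Lambda$. Wherever $Jx\ne0$, the Jacobian $J'$ of $\Phi_\ell$ then satisfies, almost everywhere,
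$$\|J'\|\le2\|J\|,\qquad\|U_\ell^\top J'-U_{\ell-1}^\top J\|\le\varepsilon\|U_{\ell-1}\|\|J\|.$$
Applying (11) to $\pm z$ also gives $\|U_\ell\|\le2\|U_{\ell-1}\|$.

Take $\varepsilon=4^{-L}$. Induction keeps each $U_\ell^\top J'$ within $1/2$ of the identity, which also ensures $J'x\ne0$ for $x\ne0$. So $\Theta=\Theta_{L-1}$ satisfies $\operatorname{Lip}(\Theta-\mathrm{id})\le1/2$, and $\operatorname{Lip}(\Phi)\le C$.

Let a tilde denote composition with $\Theta^{-1}$. The Lipschitz map $\tilde\Phi$ has the global left inverse $U_{L-1}^\top$, so Proposition 9 gives
$$K_{\tilde\Phi}\succeq cT.\tag{12}$$

**The error created by the inner layers.** Define the Hilbertian norm
$$[F]^2=\|F\|^2+\sum_jj^3\,\Omega_{1/j}(F)^2,$$
where $j$ runs over the powers of two up to $M$. By Lemma 7, every neuron has $\mathbb E\,[\phi]^4\le C\Lambda^C$.

Since $f\in\mathcal H_1$, we can write $f(x)=\mathbb E\big(a(u)\sqrt2\,\sigma(u^\top x)\big)$ with $\mathbb Ea^2\le C$. By homogeneity we may take $a$ to depend only on $u/|u|$. With $u_j$ the rows of $W_1$, put
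$$v_1=m_1^{-1/2}(a(u_j))_j,\qquad v_\ell=\sqrt{2/m_\ell}\,W_\ell v_{\ell-1},\qquad f_\ell=v_\ell^\top\Phi_\ell.$$
The function $f_1$ is an average of $m_1$ independent terms with mean $f$. In the first layer, $[\phi]$ depends only on $|u|$, so it is independent of $a(u)$. Hence $\mathbb E\,[f_1-f]^2\le C\Lambda^C/m_1$.

For $\ell\ge2$, we use the identity $2\mathbb E\big((u^\top v)\sigma(u^\top z)\big)=v^\top z$. Given the earlier layers, $f_\ell$ is an average of $m_\ell$ independent terms $\sqrt2(u^\top v_{\ell-1})\phi$ with mean $f_{\ell-1}$. Restrict to the event $|v_1|\le C$, on which all $|v_\ell|$ have bounded fourth moments. Cauchy–Schwarz gives
$$\mathbb E\big(\mathbf 1\{|v_1|\le C\}\,[f_\ell-f_{\ell-1}]^2\big)\le C\Lambda^C/m_\ell.$$
The same calculation applies to each coordinate of $\Theta_\ell-\Theta_{\ell-1}$. By Markov's inequality, we may assume that $v=v_{L-1}$ and $g=f-v^\top\Phi$ satisfy
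$$|v|\le C,\qquad[g]^2+[\Theta-\mathrm{id}]^2\le C\Lambda^C/w.\tag{13}$$
The integral representation shows that $f$ is Lipschitz, so $\operatorname{Lip}(g)\le C$. By Lemma 6, $\tilde g$ is $(C\Lambda^C/w,k)$-regular for every power of two $k\le M$.

**The last layer.** A union bound over the cones of $\Phi$ gives $\operatorname{Lip}(\phi)\le C\sqrt\Lambda$ for a last-layer neuron, except with conditional probability $M^{-20}$. Lemma 7 with $q\asymp\Lambda$ gives $[\phi]^2\le C\Lambda^C$, except with probability $M^{-20}$. When both hold, Lemma 6 and (13) show that $\tilde\phi$ is $(R,k)$-regular with $R=C\Lambda^C$.

Let $k$ be the largest power of two with $Rk^D\le cm/\Lambda$, and set $\lambda=k^{-2r}$. If there is no such $k$, then $w\le m\le C\Lambda^C$ and the claim is trivial. Otherwise, as in Section B.3, Markov's inequality verifies the second hypothesis of Lemma 8 for $\tilde\phi$, and (12) gives the first. Using the norm equivalence of Lemma 6, we obtain
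$$\operatorname{dist}(f,V)^2\le C\,A(\tilde f,\lambda;K_{\tilde\Phi}).$$
Split $\tilde f=v^\top\tilde\Phi+\tilde g$. Use $b_1=1/2$, as in (1), for the first term, and (12) and (3) for the second. This gives
$$\operatorname{dist}(f,V)^2\le C\lambda\big(|v|^2+\Lambda^Ck^D/w\big)\le C\Lambda^Cw^{-1}m^{-3/D}.\qquad∎$$

## D Other Proofs

### D.1 Proof of Proposition 2(a)

The operator $\mathbb E\Sigma_L$ has a continuous kernel $\bar\kappa(x^\top y)$, and $\bar\kappa$ does not depend on $d$. A continuous dot-product kernel that is positive semidefinite on spheres of every dimension has the form $\sum_n\bar b_nt^n$ with $\bar b_n\ge0$ (Schoenberg, 1942).

By Rodrigues' formula, the eigenvalues of $t^n$ vanish unless $n-k$ is even and nonnegative. In that case they satisfy $\mu_{k+2}/\mu_k=(n-k)/(n+k+d)$. So the eigenvalues $\bar\mu_k$ of $\mathbb E\Sigma_L$ are nonincreasing within each parity, a property noted for neural kernels by Yang and Salman (2019).

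For $k\ge2$, the harmonics with degree in $(k/2,k]$ and the parity of $k$ span a space of dimension at least $ck^D$. Lemmas 6 and 7 give
$$ck^D\bar\mu_k\le\mathbb E\|\Pi_{>k/2}\phi\|^2\le Ck^{-3}\log^L(2k).$$
Hence $\bar\mu_k\le C(1+k)^{-2r}\log^L(k+3)$ for all $k$. Treating $k\le1/\lambda$ and $k>1/\lambda$ separately, we get
$$\mathbb E\Sigma_L+\lambda I\preceq C\log^L(3/\lambda)\,(T+\lambda I).$$
The map $\Sigma\mapsto A(f,\lambda;\Sigma)$ is convex, so Jensen's inequality completes the proof. ∎

### D.2 Proof of Proposition 2(b)

For constant targets, this exponent goes back to the zonotope lower bound of Bourgain et al. (1989). We use the classical device of a test function that vanishes at the sampled points.

The transform $(\mathcal Sg)(u)=\int\sigma(u^\top x)g(x)\,d\tau(x)$ has eigenvalues $s_k$ with $|s_k|\asymp(1+k)^{-r}$ for even $k$. Let $u_j\in\mathbb S$ be the directions of the $m$ neurons. Mollify the indicator of the complement of caps of radius $cm^{-1/D}$ around the points $\pm u_j$. This gives an even function $\chi$ with
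$$0\le\chi\le1,\qquad\chi(u_j)=0,\qquad\int\chi\,d\tau\ge\tfrac12,\qquad|\nabla^i\chi|\le C_im^{i/D}.$$

Let $Y$ be a unit-norm harmonic of even degree $k$. The even function $g=\mathcal S^{-1}(\chi Y)$ is orthogonal to $V_{\rm sh}$. Leibniz's rule and interpolation give $\|g\|\le C\|\chi Y\|_{H^r}\le C(k+m^{1/D})^r$. Therefore
$$\operatorname{dist}(Y,V_{\rm sh})\ge\frac{|\langle g,Y\rangle|}{\|g\|}\ge c\,\frac{(1+k)^r}{(k+m^{1/D})^r}\int\chi Y^2d\tau.$$
By the addition formula, the last integral averages to at least $1/2$ over an orthonormal basis of degree $k$.

The expected projection onto $V_{\rm sh}^\perp$ commutes with orthogonal transformations, so it acts as a scalar on each degree. Squaring and averaging the last display shows that this scalar is at least $c\lambda/((1+k)^{-2r}+\lambda)$, with $\lambda=m^{-2r/D}$. Summing over even degrees proves the claim. ∎

### D.3 Proof of Corollary 3

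For $\lambda'\ge\lambda$, we have $A(f,\lambda';T)\le(\lambda'/\lambda)A(f,\lambda;T)$. Take $\lambda'=\lambda_m$ and $\lambda=m^{-2r/D}$, and combine Theorem 1 with Proposition 2(b). ∎
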